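# Normalization Makes Sharpness-Aware Minimization Learn Threshold Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) normalizes its ascent step. Dai, Ahn and Sra (2023) proved on toy losses that this keeps the iterates moving along a set of minima, and observed experimentally that the motion produces threshold neurons for sparse coding. We prove that normalization can decide *whether learning happens at all*. For an over-parameterized ReLU network on a $d$-dimensional sparse coding problem, SAM reaches vanishing test error from a single example, over polynomially wide ranges of the learning rate $\eta$, the radius $\rho$ and the training time. In their stable regime, gradient descent and un-normalized SAM with any radius below a constant stay at chance even with $d^{0.99}$ examples. With few examples and $d^{-2}\ll\eta\ll d^{-1}$, un-normalized SAM fails at all but countably many polynomial scales of the radius. The separation comes from an asymptotically exact sparsity law: after $t$ steps with batch size $B$, the number of neurons that fire on noise is $B/(\eta\rho^2t)$.

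## 1 Introduction

Sharpness-Aware Minimization (Foret et al., 2021) replaces the Gradient Descent (GD) step on a loss $\mathcal L$ by

$$w_{t+1}=w_t-\eta\nabla\mathcal L\Big(w_t+\rho\frac{\nabla\mathcal L(w_t)}{\|\nabla\mathcal L(w_t)\|}\Big).\tag{1}$$

Much of its theory instead concerns *Un-normalized SAM (USAM)*,

$$w_{t+1}=w_t-\eta\nabla\mathcal L\big(w_t+\rho\nabla\mathcal L(w_t)\big).\tag{2}$$

Dai, Ahn and Sra (2023) showed that the two updates behave differently. SAM is more stable, and it drifts along minima at which USAM stops. Their theorems describe trajectories, and their drift theorems for SAM concern two parameters and no data. Their evidence that the difference matters for *prediction* is experimental. This leaves the following question.

> ***Can the normalization alone decide whether a network learns its task?***

### 1.1 Motivating Example and Our Contributions

We take up the case study of Dai et al., the sparse coding problem of Ahn et al. (2023). The label is the sign of one spike hidden among many noisy coordinates. A ReLU network can read it only after its bias has become negative enough to block the noise, that is, after it has formed *threshold neurons*. In the experiments of Dai et al., SAM formed them at every learning rate and radius tried, while GD and USAM needed tuning.

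We add irrelevant input channels to this problem, so that the network is over-parameterized and has a continuum of global minima. The minima with bias near zero memorize the data and predict at chance.

**Overview of our contributions.**

1. In Section 3.1 we follow SAM from zero bias, for every batch size. We obtain the sparsity law and show that the test error falls from $1/2$ to the Bayes error. For small learning rates we locate this transition sharply on the polynomial scale.
2. In Section 3.2 we show that GD and USAM stay at chance for all time. Small steps leave the bias in place, and large steps kill every neuron or diverge.
3. In Section 3.3 we show that $\ell_2$ regularization also fails, so the benefit of SAM here is not a form of weight decay.

| Method | Bias | Test error |
|---|---|---|
| GD or USAM, stable, $\rho$ below a constant | $O(1)$ | $\to1/2$ |
| GD or USAM, unstable as in Theorem 3 | $o(1)$, or all neurons dead | $\to1/2$ |
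| $\ell_2$-regularized minimizer with nonzero readout | $\ge-1$ | $\to1/2$ |
| SAM | $-\Theta(\sqrt{\log d})$ | $\to$ Bayes error |

**Practical importance of our results.** In this model, the threshold learned by SAM depends on the hyper-parameters only through $\eta\rho^2t/B$, and this number needs to be right only up to a power of $d$. This gives a precise form to the robustness reported by Dai et al. It also shows that analyzing USAM in place of SAM can give the opposite conclusion about generalization.

### 1.2 Related Work

**Drift of SAM.** Bartlett et al. (2022) and Wen, Ma and Li (2023) show that SAM reduces sharpness near minima. The latter work takes $\eta,\rho\to0$ for a fixed smooth loss and, at full batch, assumes a gap below the top Hessian eigenvalue. Our drift formula is the one their theory suggests. Their theorems do not apply here, because the loss is not smooth, the dimension grows, $\rho$ need not be small, and the nonzero eigenvalues nearly coincide. Andriushchenko et al. (2023) show that a SAM step contains a term that lowers pre-activations. We determine the cumulative effect of such steps and the resulting test error.

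**Normalized versus un-normalized updates.** Andriushchenko and Flammarion (2022) introduced USAM and related its effect on diagonal networks to the loss accumulated during training. Our bound for stable USAM has the same flavor, and parallels Theorem 6 of Dai et al. Si and Yun (2023) and Adly and Le (2026) study how normalization affects convergence. We know of no earlier separation between (1) and (2) in test error.

**Generalization of SAM.** The closest statistical result is by Chen et al. (2023). They separate SAM from SGD on convolutional ReLU networks, for a radius chosen according to the problem parameters. Sun and Lin (2026) give generalization bounds for SAM on interpolating networks, and Moon et al. (2026) study its implicit bias on diagonal networks. Wen, Li and Ma (2023) show that flattest ReLU networks with biases can memorize, so reduced sharpness does not by itself imply our conclusion.

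**Threshold neurons.** Soft thresholding goes back to Donoho and Johnstone (1994). Pooled antisymmetric pairs of ReLUs appear in Karp et al. (2021). Ahn et al. (2023) explain, through a two-parameter mean model, how large learning rates produce thresholds. Our use of nearly scalar Gram matrices is borrowed from work on benign overfitting (Bartlett et al., 2020; Muthukumar et al., 2021).

## 2 Setup: Sparse Coding with Irrelevant Channels

**Data.** An input has $m$ channels and $k$ positions, and $d=mk$. Draw a uniform sign $z$, a uniform position $j^\star$, and an $m\times k$ array $\xi$ of independent standard Gaussians. The input is
$$x=\lambda z\,E_{1,j^\star}+\xi,$$
where $E_{c,j}$ is a matrix unit. The label $y$ is $z$, flipped independently with a fixed probability $p\in[0,1/4)$. The learner is not told which channel carries the signal. It receives $n$ independent examples, and we also write $y,z\in\{\pm1\}^n$ for their labels and signs.

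**Network.** The parameters are $w=(a,\tau)\in\mathbb R^m\times\mathbb R$, where $-\tau$ is a shared bias:
$$f_w(x)=\sum_{c=1}^m a_c\sum_{j=1}^k\phi_\tau(x_{cj}),\qquad \phi_\tau(x)=\mathrm{ReLU}(x-\tau)-\mathrm{ReLU}(-x-\tau).$$
Let $\Phi(\tau)\in\mathbb R^{n\times m}$ have entries $\sum_j\phi_\tau(x_{icj})$. The training loss is $\mathcal L(w)=\frac1{2n}\|\Phi(\tau)a-y\|^2$.

The test error is $\mathrm{Err}(w)=\Pr[\operatorname{sign}f_w(x)\ne y]$, with ties broken by a fair coin. No classifier has error below $p$. For $\tau\ge0$, the expected number of neurons firing on pure noise is
$$N(\tau)=d\Pr[|\xi_{11}|>\tau].$$

**Initialization.** We take $\tau_0=0$ and $a_0=\Phi(0)^\top M_0$, for any $M_0$ with $\|M_0\|\le2\sqrt n/d$. This includes $a_0=0$. With high probability it also includes the minimum-norm interpolating readout at zero bias, which is a bad global minimum.

**Assumptions.** We let $d\to\infty$ with $k=d^{o(1)}$, $k/\log d\to\infty$ and $\lambda=c_\lambda\sqrt{2\log d}$, for a constant $c_\lambda\ge1$. If $p>0$ we also let $n\to\infty$. "With high probability" means with probability $1-o(1)$ over the training set.

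The task cannot be solved without thresholds.

**Proposition 1 (Thresholds Are Necessary).** *Uniformly over $a\in\mathbb R^m$ and $\tau\le1$, we have $\mathrm{Err}(a,\tau)=1/2+o(1)$.*

## 3 Role of Normalization for Learning Threshold Neurons

### 3.1 SAM Keeps Raising the Threshold

We allow any batch size $1\le B\le n$. Both gradients in (1) are then those of the average loss on the current batch. The batches are arbitrary, provided every example appears in any $2n$ consecutive steps. This covers full-batch training and shuffled epochs. If a batch is fitted exactly, the ascent follows the normalized gradient of one of its outputs.

**Theorem 2 (SAM).** *Fix $q\in(0,1)$ and $\kappa>0$, and put $N_*=d^{1-q}$. Suppose that $1\le n\le d^{o(1)}$ and*
$$\eta\max\{1,\rho^2\}\le d^{-1-\kappa},\qquad \max\{\rho,1/\rho\}\le d^{-\kappa}\sqrt{N_*}.\tag{3}$$
*Run SAM for $T=\lceil B/(\eta\rho^2N_*)\rceil$ steps. With high probability, the following hold.*

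1. ***Drift.*** *We have*
$$N(\tau_T)=(1+o(1))\frac{B}{\eta\rho^2T},\qquad \tau_T^2=(2q+o(1))\log d.$$
*If $q\ge1/3$, then also $\mathcal L(w_T)\to0$.*
2. ***Memorization.*** *If $1/3\le q<1/2$, then $\mathrm{Err}(w_T)\to1/2$.*
3. ***Generalization.*** *If $q\ge2/3$, then $\mathrm{Err}(w_T)\to p$. If $\eta\rho\le d^{-5/4}$, the same holds for every $q>1/2$.*

The estimates are uniform for $q$ in compact subsets of each range.

The sharpness of the minimum-norm interpolant at zero bias is about $\beta:=d/n$. So for $\rho\le1$, condition (3) covers, on the polynomial scale, every learning rate at which GD is stable there. For any constant radius, SAM succeeds at all times with
$$d^{-1/3}\le\eta\rho^2T/B\le d^{-3\kappa}.$$
When $p=0$, one example is enough. When $p>0$, SAM fits the flipped labels and still attains the Bayes error.

*Proof Sketch.* The Gram matrices of the features are nearly multiples of the identity. Hence the step in $\tau$ is nearly the same for every direction of the residual, and no alignment with a top eigenvector is needed. Summing these steps gives the sparsity law.

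The main difficulty is the readout, which accumulates updates made at all earlier thresholds. For $0\le s\le\tau<|x|$ we have $\phi_s(x)=\phi_\tau(x)+(\tau-s)\operatorname{sign}(x)$. The neurons that are still active therefore see the past through just two vectors $M,\nu\in\mathbb R^n$. We show that $\nu$ obeys a contracting recursion, however the residual rotates, and that it accounts for at most half of the fit. The rest comes from $M$, which gives the signal channel a positive weight of about $1/N_*$.

For small $\eta$, the noise contributes about $d^{-1/2}$ to a test output. The signal wins once $N_*$ falls below $\sqrt d$. The full proof is in Appendix B. ∎

### 3.2 GD and USAM Stall or Break Down

As in Dai et al., we consider full-batch updates. GD is the case $\rho=0$ of (2). The stability parameter of USAM is
$$\gamma=\eta\beta(1+\rho\beta).$$

**Theorem 3 (GD and USAM).** *Fix $\kappa\in(0,1)$. There is $c_\kappa>0$ such that, with high probability, $\mathrm{Err}(w_t)=1/2+o(1)$ uniformly over all $t\ge0$ in each of the following cases.*

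1. ***Stable steps.*** *$n\le d^{1-\kappa}$, $0<\gamma\le2-\kappa$ and $\rho\sqrt{\mathcal L(w_0)}\le c_\kappa$. Here $\mathcal L(w_t)\to0$ as $t\to\infty$, and $|\tau_t|=O(n/d+\rho\mathcal L(w_0))$.*
2. ***USAM with a generic radius.*** *$n=d^{o(1)}$, $a_0=0$, $\eta=d^{-\alpha+o(1)}$ with $1<\alpha<2$, and $\rho=d^{\zeta+o(1)}$, where*
$$\zeta/(\alpha-2)\notin\{\tfrac12,\tfrac23,\tfrac34,\dots\}\cup\{1\}.$$
3. ***GD with a generic learning rate.*** *$n=d^{o(1)}$, $a_0=0$, $\rho=0$ and $\eta=d^{-\alpha+o(1)}$, where $\alpha\notin\{\tfrac23,\tfrac45,\tfrac67,\dots\}\cup\{1\}$.*

For example, take $p=0$, $n=1$, $a_0=0$, $\eta=d^{-3/2}$ and any constant $\rho$. Update (1) reaches vanishing test error, whereas update (2) stays at chance forever.

Cases 2 and 3 quantify the tuning dilemma described by Dai et al. In these settings, if large steps can produce useful thresholds at all, they do so only at countably many polynomial scales. Case 1 shows that, from a good enough fit at zero bias, no stable choice of $(\eta,\rho)$ helps USAM.

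### 3.3 Weight Decay Does Not Replace Normalization

**Proposition 4 (Norm Penalties).** *Let $n=d^{o(1)}$. With high probability, for all $\mu_1>0$ and $\mu_2\ge0$, every global minimizer of $\mathcal L+\mu_1\|a\|^2+\mu_2\tau^2$ has test error $1/2+o(1)$.*

Raising the threshold shrinks the features, so fitting the data requires a larger readout. SAM thus moves in the direction that a norm penalty opposes.

### 3.4 Technical Distinctions Between SAM and USAM

A perturbation of the readout with length $\ell$ exposes the energy of the noise features. The descent step responds by raising $\tau$, through a term proportional to $\eta\ell^2$.

In USAM, $\ell$ is proportional to the residual. It is too large at the start unless $\eta\rho\beta^2$ is bounded, and it vanishes as the data are fitted. In SAM, $\ell=\rho$ throughout. The separation therefore uses both roles of normalization identified by Dai et al.: stability at the start, and drift after interpolation.

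## 4 Conclusion

In an over-parameterized sparse coding problem, normalizing the ascent step turns chance-level prediction into Bayes-optimal prediction. It does so by changing the features according to an explicit sparsity law.

The results have three limits. First, the experiment of Dai et al. uses one channel, the logistic loss and separate weights for the two ReLUs of a pair, and we prove nothing about that exact model. Second, we follow SAM only while polynomially many neurons fire, so we do not claim that it can be run forever. Third, Theorem 3 does not cover USAM started from $a_0=0$ with a radius above a constant and a learning rate of order $1/(\rho\beta^2)$ or smaller.

# Appendix

## A Basic Properties and Notations

Except in the proof of Proposition 1 and in Appendix C.1, we have $n=d^{o(1)}$. We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $\|X\|\le(nk\log d)^CY$ for a constant $C$. This factor is $d^{o(1)}$, and $C$ never depends on the time step. We write $X\ll Y$ if $X\le d^{-c}Y$ for a constant $c>0$. Inside expectations, $\xi$ is a scalar standard Gaussian.

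Let
$$\psi_\tau(x)=\operatorname{sign}(x)\mathbf 1\{|x|>|\tau|\}=-\partial_\tau\phi_\tau(x).$$
This formula also fixes the derivative at kinks. Define $\Psi(\tau)$ from $\psi_\tau$ as $\Phi(\tau)$ was defined from $\phi_\tau$. Then
$$\Phi(s)-\Phi(s')=\int_s^{s'}\Psi(u)\,du.\tag{4}$$

For $\tau\ge0$ put $A_0(\tau)=N(\tau)$, and $A_j(\tau)=d\,\mathbb E(|\xi|-\tau)_+^j$ for $j\ge1$. Standard Gaussian tail estimates give
$$A_j\asymp d\,e^{-\tau^2/2}(1+\tau)^{-1-j},\qquad A_1'=-A_0,\qquad |A_j'|\le C(1+\tau)A_j.$$
Thus $A_0,A_1,A_2$ agree up to logarithmic factors when $\tau\le\sqrt{2\log d}$. We also need the ratios
$$\chi=\frac{A_1^2}{A_0A_2},\qquad G=\frac{-A_0'A_1}{A_0^2}.$$
Both are bounded below by a positive constant. Cauchy–Schwarz gives $\chi\le1$. The function $A_1$ is an iterated tail integral of a log-concave density, hence log-concave, which gives $G\le1$. Mills' ratio gives $G(\tau)\to1$ as $\tau\to\infty$.

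**Lemma 5 (Gram Matrices).** *With high probability, all entries of the training inputs are $O(\sqrt{\log d})$, and the following holds. Let $F,H\in\{\Phi,\Psi\}$ be built from $g,g'\in\{\phi,\psi\}$, respectively. Then for all $s,s'\ge-1$,*
$$\big\|F(s)H(s')^\top-d\,\mathbb E[g_s(\xi)g'_{s'}(\xi)]\,I\big\|\lesssim\sqrt{N(|s|)}+1 .$$

*Proof.* Set to zero all noise entries of magnitude above $10\sqrt{\log d}$. With high probability this changes nothing, and it changes the stated mean by $o(1)$. Removing the signal affects one channel, so it changes each entry of the product by $\tilde O(1)$.

Entry $(i,i')$ is now a sum of $m$ independent terms of size $\tilde O(1)$. Since $g_s$ and $g'_{s'}$ are odd, each term has mean $k\,\mathbb E[g_sg'_{s'}]\mathbf 1\{i=i'\}$. For $s\ge0$, a term is nonzero with probability at most $k\Pr[|\xi|>s]$, so the total variance is $\tilde O(N(s))$. For $s\in[-1,0]$ the variance is $\tilde O(d)=\tilde O(N(|s|))$. Bernstein's inequality gives the claimed deviation for one entry with probability $1-d^{-100}$.

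Take a union bound over entries and over a grid of spacing $d^{-4}$ in $[-1,10\sqrt{\log d}]^2$. The truncated features vanish beyond this range. With high probability, no two of the $nd$ noise magnitudes are within $d^{-4}$ of each other. So moving a threshold to the grid changes each entry by $\tilde O(1)$. Passing from entries to the operator norm costs a factor $n$. ∎

By symmetry of the noise, a test output satisfies
$$z f_w(x)\overset{\text{law}}{=}a_1\phi_\tau(\lambda+\xi)+Y.\tag{5}$$
Here $Y$ is the sum of the other $d-1$ terms, which are independent and symmetric. Also, $\mathrm{Err}=p+(1-2p)\Pr[\operatorname{sign}f_w(x)\ne z]$.

*Proof of Proposition 1.* Without the first term of (5), the error is exactly $1/2$. So we may assume $a_1\ne0$. Write $Y=a_1X+Y'$, where $X$ sums the $k-1$ noise terms of the first channel.

Given $Y'$ and $\xi$, the first term of (5) changes the sign only if $X$ lies in a certain interval of length $|\phi_\tau(\lambda+\xi)|$. For $\tau\le1$ we have $(|x|-1)_+\le|\phi_\tau(x)|\le2|x|$. The Berry–Esseen theorem therefore bounds the probability of this event by $O((\lambda+1)/\sqrt k)=o(1)$. ∎

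*Proof of Proposition 4.* By Lemma 5, $\Phi(0)\Phi(0)^\top=d(I+o(1))$. For $\tau\ge1$ it also gives $\|\Phi(\tau)\|^2\le A_2(1)+o(d)\le d/2$.

Suppose $\tau\ge1$ and $a\ne0$. Then $(\Phi(0)^+\Phi(\tau)a,\,0)$ has the same training outputs and a strictly smaller penalty. So a minimizer has $\tau<1$ or $a=0$. Proposition 1 covers the first case, and the error is $1/2$ in the second. ∎

## B Omitted Proof for SAM

Put $h=\eta\rho^2/B$ and $\delta=d^{-\kappa/2}$, and define $\tau_{\max}$ by $N(\tau_{\max})=N_*/2$. Write
$$N_t=N(\tau_t),\qquad Z_t=1/N_t+\eta\rho\sqrt d.$$
For $0\le\tau_t\le\tau_{\max}$, condition (3) gives
$$hd\le\delta^2,\qquad N_t^{-1/2}\le\delta,\qquad \sqrt{N_t}\,Z_t\le3\delta^2\min\{\rho,1/\rho\}.\tag{6}$$

Let $\tau\in[0,\tau_{\max}]$, let $s,s'$ lie within $\delta$ of $\tau$, and let $u\in[-\delta,\tau+\delta]$. With $A_j$ and $N$ evaluated at $\tau$, Lemma 5 gives
$$\begin{aligned}\Phi(s)\Phi(s')^\top&=A_2I+\tilde O(\delta N),&\qquad \Phi(s)\Psi(u)^\top&=A_1I+\tilde O(\delta N),\\ \Psi(s)\Phi(s')^\top&=A_1I+\tilde O(\delta N),&\qquad \Psi(s)\Psi(u)^\top&=A_0I+\tilde O(\delta N).\end{aligned}\tag{7}$$
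Indeed, the means equal the stated values when $s=s'=\tau$ and $|u|\le\tau$. Moving a threshold by $\delta$ from $\tau$ changes $\phi$ by at most $\delta$, and only where $|\xi|>\tau-\delta$. It changes $\psi$ only on an event of probability $\tilde O(\delta N/d)$.

### B.1 The Update and a Representation of the Readout

We drop the index $t$ and mark the next iterate by $+$. Let
$$f=\Phi(\tau)a,\qquad r=f-y,\qquad Q=\Psi(\tau)a.$$
Let $P$ project onto the coordinates of the batch, and let $v=Pr/\|Pr\|$. If $Pr=0$, let $v$ be the coordinate vector given by our convention. With $D^2=\|\Phi(\tau)^\top v\|^2+\langle Q,v\rangle^2$, the SAM step is
$$\begin{aligned}\tilde a&=a+\rho\,\Phi(\tau)^\top v/D,&\qquad \tilde\tau&=\tau+\varepsilon,\\ a_+&=a-\tfrac\eta B\,\Phi(\tilde\tau)^\top\tilde r,&\qquad \tau_+&=\tau+\tfrac\eta B\langle\Psi(\tilde\tau)\tilde a,\tilde r\rangle,\end{aligned}$$
where $\varepsilon=-\rho\langle Q,v\rangle/D$ and $\tilde r=P(\Phi(\tilde\tau)\tilde a-y)$.

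Starting from $M_0$, define $M_+=M-\frac\eta B\tilde r$. By (4), one step changes $a-\Phi(\tau)^\top M$ by
$$\int_\tau^{\tau_+}\Psi(u)^\top M_+\,du+\frac\eta B\int_\tau^{\tilde\tau}\Psi(u)^\top\tilde r\,du .$$
We therefore have the exact representation
$$a_t=\Phi(\tau_t)^\top M_t+\int\Psi(u)^\top\pi_t(du),\tag{8}$$
where $\pi_t$ is an $\mathbb R^n$-valued measure and $\pi_0=0$. Let $\nu_t=\pi_t(\mathbb R)$, and let $\|\pi_t\|$ denote total variation. With $\Delta\tau=\tau_+-\tau$,
$$\nu_+=\nu+\Delta\tau M_++\tfrac\eta B\varepsilon\tilde r,\qquad \|\pi_+-\pi\|\le|\Delta\tau|\,\|M_+\|+\tfrac\eta B|\varepsilon|\,\|\tilde r\|.\tag{9}$$

**Definition 6.** A time $t$ is *regular* if

- $0=\tau_0<\dots<\tau_t\le\tau_{\max}$,
- $|\varepsilon_{t'}|\le\delta$ for all $t'<t$, and
- $\|M_t\|+\|\pi_t\|\le\delta^{-1/2}Z_t$.

**Lemma 7 (One Step).** *At a regular time, let $\ell=\eta\rho A_2^{3/2}/B$. Then $|\varepsilon|\le\delta$, $0<\Delta\tau\le\delta$, and*
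$$\tilde r=\rho\sqrt{A_2}\,(v+\tilde O(\delta)),\qquad \Delta\tau=hA_1(1+\tilde O(\delta)),\qquad r_+=r-\ell\,(v+\tilde O(\delta)).\tag{10}$$
*Moreover,*
$$\|\nu_+\|\le(1-h\chi A_0)\|\nu\|+h\chi A_0\,\frac{E}{A_1},\qquad\text{where } E=\|f\|+\tilde O(\ell+\delta^{1/2}NZ).\tag{11}$$

*Proof.* The measure $\pi$ is supported in $[-\delta,\tau+\delta]$. For $|s-\tau|\le\delta$, equations (7) and (8) give
$$\begin{aligned}\Phi(s)a&=A_2M+A_1\nu+\tilde O(\delta^{1/2}NZ),\\ \Psi(s)a&=A_1M+A_0\nu+\tilde O(\delta^{1/2}NZ).\end{aligned}\tag{12}$$
Using $NZ\ge1$ and (6), we get
$$\|\Phi(s)a\|,\ \|\Psi(s)a\|,\ \|y\|\ \lesssim\ \delta^{-1/2}NZ\ \lesssim\ \delta^{3/2}\sqrt N\min\{\rho,1/\rho\}.\tag{13}$$
Hence $D=\sqrt{A_2}(1+\tilde O(\delta))$ and $|\varepsilon|\lesssim\delta^{3/2}$. In particular $|\varepsilon|\le\delta$, so (7) and (13) apply at $s=\tilde\tau$. They give the formula for $\tilde r$, and also
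$$\Psi(\tilde\tau)\tilde a=\rho A_1A_2^{-1/2}(v+\tilde O(\delta)).$$
The inner product of these two vectors gives the formula for $\Delta\tau$. By (6), $\Delta\tau\le2hd\le\delta$.

For the residual, write
$$r_+-r=-\tfrac\eta B\,\Phi(\tau_+)\Phi(\tilde\tau)^\top\tilde r-\int_\tau^{\tau_+}\Psi(u)a\,du.$$
The first term is $-\ell(v+\tilde O(\delta))$. By (13), the second is $\tilde O(hN\cdot\delta\sqrt N/\rho)=\tilde O(\delta\ell)$. This proves (10).

Finally, $\|M_+-M\|\lesssim\ell/N$, so (9) becomes
$$\nu_+=\nu+hA_1M-h\,vv^\top Q+h\,\tilde O(\ell+\delta^{1/2}NZ).$$
Solving (12) at $s=\tau$ gives
$$M=\frac{f-A_1\nu}{A_2}+\tilde O(\delta^{1/2}Z),\qquad Q=\frac{A_1}{A_2}f+(1-\chi)A_0\nu+\tilde O(\delta^{1/2}NZ).\tag{14}$$
Substituting these,
$$\nu_+=\Big(I-hA_0\big[\chi I+(1-\chi)vv^\top\big]\Big)\nu+h\frac{A_1}{A_2}(I-vv^\top)f+h\,\tilde O(\ell+\delta^{1/2}NZ).$$
Since $\chi\le1$ and $hA_0\le1$, the first matrix has norm at most $1-h\chi A_0$, for every unit vector $v$. Since $A_1/A_2=\chi A_0/A_1$, inequality (11) follows. ∎

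### B.2 Initial Phase: The Residual Falls to the Size of One Step

**Lemma 8 (Residual).** *If all times before $t$ are regular, then $\|r_t\|\lesssim1+\ell_t$. If also $\tau_t\ge1$, then $\|r_t\|\lesssim\ell_t$.*

*Proof.* The sequence $\ell_t$ decreases, by a factor $1-\tilde O(\delta)$ per step. By (10),
$$\|r_+\|^2\le\|r\|^2-2\ell\|Pr\|+\tilde O(\delta)\,\ell\|r\|+2\ell^2.$$
Consider $K=2n$ steps starting at a time $t'$. During them $r$ moves by at most $2K\ell_{t'}$. Their batches cover all examples, so the norms $\|Pr_{t'}\|$ sum to at least $\|r_{t'}\|$. Hence, for an absolute constant $C\ge2$,
$$\|r_{t'+K}\|^2\le\|r_{t'}\|^2-(2-o(1))\ell_{t'}\|r_{t'}\|+CK^2\ell_{t'}^2.$$
If $\|r_{t'}\|\ge2CK^2\ell_{t'}$, the norm drops by at least $\ell_{t'}/2$. Otherwise $\|r_{t'+K}\|\le4CK^2\ell_{t'+K}$. In both cases $b_{t'}=(\|r_{t'}\|-4CK^2\ell_{t'})_+$ satisfies
$$b_{t'+K}\le(b_{t'}-\ell_{t'}/4)_+.$$
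Since $b_0\le\|r_0\|\lesssim1$, the first claim follows.

Before $\tau$ reaches $1$ there are $\Omega(1/(hd))$ steps, each with $\ell\gtrsim\eta\rho d^{3/2}$. The available decrease of $b$ is therefore $\gtrsim\sqrt d/\rho\ge d^\kappa$. So $b$ has reached zero by then, which proves the second claim. ∎

### B.3 Middle Phase: The Threshold Drifts

**Lemma 9 (Regularity).** *Every time $t\le T$ is regular, and*
$$\|M_t\|+\|\pi_t\|\lesssim Z_t,\qquad \|a_t\|_\infty\lesssim Z_t,\qquad \|a_t\|\lesssim N_t^{-1/2}+\eta\rho d.\tag{15}$$

*Proof.* Time $0$ is regular. Suppose that all times up to $t$ are regular, so that $Z$ is nondecreasing up to time $t$.

We have $1+\ell\lesssim NZ$. By Lemma 8, $E/A_1\lesssim Z$ at each of these times. The right side of (11) is a convex combination and $\nu_0=0$, so $\|\nu\|\lesssim Z$ at each of them. Then (14) gives $\|M\|\lesssim Z$ and $\|Q\|\lesssim NZ$. Also $\|M_+-M\|\lesssim\eta\rho\sqrt N\le Z$. By (9) and (10),
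$$\|\pi_+-\pi\|\lesssim hNZ\lesssim\Delta\tau\,Z.\tag{16}$$
The steps $\Delta\tau$ sum to $O(\sqrt{\log d})$. Hence $\|M\|+\|\pi\|\lesssim Z_t$ at times $t$ and $t+1$. The implied constants come only from Lemmas 7 and 8, so they do not grow with $t$. For large $d$, this bound is below $\delta^{-1/2}Z_{t+1}$.

It remains to check that $\tau_{t+1}\le\tau_{\max}$. By (10),
$$\frac1{N_{t+1}}-\frac1{N_t}=h\,G(\tau_t)(1+\tilde O(\delta)).\tag{17}$$
Since $G\le1$, for $t<T$ we get
$$1/N_{t+1}\le1/d+(1+o(1))hT=(1+o(1))/N_*.$$
So $t+1$ is regular.

The last two bounds in (15) follow from (8). All entries of $\Phi$ and $\Psi$ are $\tilde O(1)$, which bounds $\|a_t\|_\infty$. The increment (16) at time $t'$ is supported within $\delta$ of $\tau_{t'}$, where $\|\Psi(u)\|\lesssim\sqrt{N_{t'}}$ by (7). Thus
$$\|a_t\|\lesssim\max_{t'\le t}\sqrt{N_{t'}}\,Z_{t'}\le N_t^{-1/2}+\eta\rho d.\qquad∎$$

**Proof of Theorem 2, part 1.** For any constant $C$, equation (10) shows that only $O(1/(hd))=o(T)$ steps have $\tau_t\le C$. Since $G(\tau)\to1$, summing (17) gives $1/N_T=(1+o(1))hT$. The value of $\tau_T$ follows from the Gaussian tail.

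If $q\ge1/3$, Lemma 8 gives $\|r_T\|\lesssim\eta\rho N_*^{3/2}\le d^{-\kappa}$. ∎

**Proof of Theorem 2, part 2.** The term $Y$ in (5) has variance $\sigma^2\asymp k\|a_T\|^2A_2/d$. Since $r_T\to0$ and $\|\Phi(\tau_T)\|\lesssim\sqrt{N_*}$, we have $\|a_T\|\gtrsim N_*^{-1/2}$. Hence $\sigma\gtrsim d^{-1/2}$.

On the other hand, (3), (15) and $q<1/2$ give $\|a_T\|_\infty\ll d^{-1/2}$. So the first term of (5) is $o(\sigma)$ in probability. Since $A_3\le CA_2$, the Berry–Esseen ratio of $Y$ is $O(\|a_T\|_\infty/\sigma)=o(1)$. Therefore $zf_w(x)/\sigma$ is asymptotically standard normal, and the error tends to $1/2$. ∎

### B.4 Final Phase: The Signal Channel Dominates

Now let $q>1/2$.

**Lemma 10 (Earlier Thresholds Supply at Most Half of the Fit).** *At time $T$, we have $A_1\|\nu\|\le(\tfrac12+o(1))\sqrt n$.*

*Proof.* Let $W=A_1\|\nu\|$. By (10) and $A_1'=-A_0$,
$$A_1(\tau_+)/A_1(\tau)=1-hA_0(1+o(1)).$$
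Multiply (11) by $A_1(\tau_+)$, and use $\chi/(1+\chi)\le1/2$. This gives
$$W_+\le(1-\theta)W+\theta\,(\tfrac12+o(1))E,\qquad \theta=hA_0(1+\chi+o(1)).$$
Since $\chi$ is bounded below, $1-\theta\le A_1(\tau_+)/A_1(\tau)$.

Let $T'$ be the first time with $N_t\le\sqrt d$. From then on, $NZ\le2$ and $\ell\lesssim d^{-1/4}$. So Lemma 8 gives $E=\sqrt n+o(1)$, and (15) gives $W_{T'}\lesssim1$. The product of the factors $1-\theta$ between $T'$ and $T$ is at most
$$A_1(\tau_T)/A_1(\tau_{T'})\lesssim N_*/\sqrt d\ll1.$$
Unrolling the recursion proves the claim. ∎

**Lemma 11 (Weight of the Signal Channel).** *With high probability, $a_{T,1}\ge1/N_*$.*

*Proof.* All quantities are taken at time $T$. By (14), $A_2M=y-A_1\nu+o(1)$. With high probability, $\langle z,y\rangle=(1-2p+o(1))n$. Lemma 10 then gives
$$\langle z,M\rangle\ge\big(\tfrac12-2p-o(1)\big)\frac n{A_2},\qquad \|M\|\le\frac{2\sqrt n}{A_2},\qquad |\langle z,\nu\rangle|\le\frac n{A_1}=o\Big(\frac n{A_2}\Big).$$

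With high probability, the $nk$ training noise entries in the first channel have magnitude at most $u_0=2\sqrt{\log(nk)}=o(\lambda)$. Also $\lambda-\tau_T\ge c\lambda$, because $q<1\le c_\lambda$. Hence the first column of $\Phi(\tau_T)$ is $(\lambda-\tau_T)z$, up to entries of size $o(\lambda)$. The first column of $\Psi(u)$ equals $z$ for $u_0<u\le\tau_T+\delta$.

The part of $\pi_T$ on $[-\delta,u_0]$ was created at times with $\tau_t\le u_0+\delta$, when $N_t=d^{1-o(1)}$. By (16), its total variation is $\lesssim d^{-1+o(1)}+\eta\rho\sqrt d\ll d^{-1/2}$. The first coordinate of (8) is therefore
$$a_{T,1}=(\lambda-\tau_T)\langle z,M\rangle+o(\lambda)\sqrt n\,\|M\|+\langle z,\nu\rangle+o(d^{-1/2}).$$
Since $p<1/4$, this is at least $c'\lambda n/A_2-o(d^{-1/2})$ for a constant $c'>0$. The claim follows from $A_2\le N_*\ll\sqrt d$. ∎

**Proof of Theorem 2, part 3.** By Lemma 11, the first term of (5) is at least $1/N_*$ with probability $1-o(1)$. By (15),
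$$N_*^2\operatorname{Var}(Y)\lesssim\frac{N_*^3\|a_T\|^2}{d}\lesssim\frac{N_*^2}{d}+\eta^2\rho^2d\,N_*^3.$$
The first term is $\ll1$ because $q>1/2$. The second is at most $d^{-2\kappa}$ if $q\ge2/3$, and at most $(N_*/\sqrt d)^3$ if $\eta\rho\le d^{-5/4}$.

By Chebyshev's inequality, $zf_w(x)>0$ with probability $1-o(1)$. Hence the error tends to $p$. ∎

## C Omitted Proof for GD and USAM

USAM has the descent step of Appendix B.1, with $B=n$ and $P=I$. Its ascent step is
$$\tilde a=a+\tfrac\rho n\,\Phi(\tau)^\top r,\qquad \varepsilon=-\tfrac\rho n\langle\Psi(\tau)a,r\rangle.$$

### C.1 Stable Steps Leave the Threshold in Place

Here $n\le d^{1-\kappa}$. We use two standard facts about $n\times m$ random matrices with $n\le m$.

- A standard Gaussian matrix has all singular values within $\sqrt n+s$ of $\sqrt m$, with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).
- A matrix with independent centered entries of sub-Gaussian norm at most $K$ has norm at most $CK(\sqrt n+\sqrt m+s)$, with probability at least $1-2e^{-s^2}$ (Vershynin, 2018, Theorem 4.4.5).

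The matrix $\Phi(0)$ is $\sqrt k$ times a standard Gaussian matrix, plus a signal of norm $\lambda\sqrt n=o(\sqrt d)$. So $\Phi(0)\Phi(0)^\top=d(I+o(1))$.

For $\Psi$, removing the signal changes the norm by at most $2\sqrt n$. Condition on the magnitudes of the noise. Then $\Psi(u)$ takes at most $nd+1$ values as $u$ varies, and each has independent entries that are sums of at most $k$ random signs. A union bound gives $\sup_u\|\Psi(u)\|\le C\sqrt d$. By (4), for any small constant $c_0>0$,
$$\Phi(s)\Phi(s')^\top=d\,(I+O(c_0))\qquad\text{for }|s|,|s'|\le2c_0.$$

**Proof of Theorem 3, case 1.** The initialization has $\|a_0\|\le3\sqrt{n/d}$ and $\|r_0\|\le4\sqrt n$. Let $R=3+64/\kappa$ and $\varrho=\rho\|r_0\|/\sqrt n\le\sqrt2c_\kappa$. We choose $c_0$ small in terms of $\kappa$, and then $c_\kappa$ small in terms of both. We show by induction that
$$|\tau_t|\le c_0,\qquad\|a_t\|\le R\sqrt{n/d},\qquad\|r_t\|\le\|r_0\|.$$

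Under these bounds, $\|\Psi(u)a\|\le CR\sqrt n$ for every $u$. Hence $|\varepsilon|\le CR\rho\|r\|/\sqrt n\le c_0$. Since $\beta\to\infty$, we also have
$$\|(\Phi(\tilde\tau)-\Phi(\tau))a\|\le CR^2\rho\|r\|=o(\rho\beta\|r\|).$$
It follows that $\tilde r=(1+\rho\beta)(r+O(c_0)\|r\|)$. Using $\eta(1+\rho\beta)/n=\gamma/d$, we obtain
$$\|a_+-a\|\le\frac{4\gamma\|r\|}{\sqrt d},\qquad |\Delta\tau|\le C\Big(\frac R\beta+\varrho\Big)\frac{\gamma\|r\|}{\sqrt n}\le c_0.\tag{18}$$

Now expand $r_+=r+\Phi(\tau_+)(a_+-a)+(\Phi(\tau_+)-\Phi(\tau))a$. This gives
$$r_+=(1-\gamma)r+O\big(c_0+R^2/\beta+R\varrho\big)\,\gamma\|r\|.$$
Since $|1-\gamma|\le1-\kappa\gamma/2$, our choice of constants yields $\|r_+\|\le(1-\kappa\gamma/4)\|r\|$. Thus $\sum_t\gamma\|r_t\|\le4\|r_0\|/\kappa$.

Summing (18) gives $\|a_t\|\le R\sqrt{n/d}$ and
$$|\tau_t|\le\frac{4C}{\kappa}\Big(\frac R\beta+\varrho\Big)\frac{\|r_0\|}{\sqrt n}=O\big(n/d+\rho\mathcal L(w_0)\big).$$
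This is at most $c_0$, which closes the induction. Proposition 1 gives the test error. ∎

### C.2 Unstable Steps Skip Every Useful Threshold

Let $\mu=\sqrt{2/\pi}$. For $s,s'=o(1)$, Lemma 5 gives
$$\Phi(s)\Phi(s')^\top=d(I+o(1)),\qquad\Psi(s)\Phi(s')^\top=d(\mu I+o(1)),$$
and (4) gives $\|\Phi(s)-\Phi(0)\|=o(\sqrt d)$.

**Proof of Theorem 3, case 2.** Let $g=2-\alpha+\zeta$. If $g<0$, then $\gamma\to0$ and $\rho\to0$, so case 1 applies. The value $g=0$ is excluded. So assume $g>0$. Then $\rho\beta\gg1$ and $\gamma=(1+o(1))\eta\rho\beta^2=d^{g+o(1)}$.

Suppose that $\tau=o(1)$, $\|r\|\ge\sqrt n$ and $\|a\|=O(\|r\|/\sqrt d)$. These conditions hold at $t=0$, where also $\varepsilon_0=0$. If $\varepsilon=o(1)$, then
$$\tilde r=\rho\beta\big(r+o(\|r\|)\big),\qquad \Psi(\tilde\tau)\tilde a=\mu\rho\beta\big(r+o(\|r\|)\big).$$
Hence
$$\Delta\tau=(\mu+o(1))\,\rho\gamma\frac{\|r\|^2}n,\qquad a_+=-\frac\gamma d\,\Phi(0)^\top r+o\Big(\frac{\gamma\|r\|}{\sqrt d}\Big).$$
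If also $\Delta\tau=o(1)$, then $r_+=-\gamma(r+o(\|r\|))$. The three conditions then hold again, and
$$\varepsilon_+=-(\mu+o(1))\,\rho\frac{\|r_+\|^2}{n}.\tag{19}$$

So the $j$-th term of the sequence $\Delta\tau_0,-\varepsilon_1,\Delta\tau_1,-\varepsilon_2,\dots$ equals $d^{\zeta+jg+o(1)}$, as long as the earlier terms are $o(1)$. By hypothesis, $\zeta+jg\ne0$ for all $j\ge1$. After a bounded number of terms that are $\ll1$, there is therefore one that is $\gg1$. There are two possibilities.

*The large term is some $\Delta\tau_t$.* Then $\tau_{t+1}\ge d^{c}$. All neurons are inactive on the training set, so the iterates freeze. The test output is zero with probability $1-o(1)$.

*The large term is some $-\varepsilon_t$.* Then $\tilde\tau\le-d^c$, so $\Phi(\tilde\tau)=2\Phi(0)$ and $\Psi(\tilde\tau)=0$. Hence $\Delta\tau=0$, and the formulas for $a_+$ and $r_+$ hold with $4\gamma$ in place of $\gamma$. The three conditions and (19) hold again, with a larger residual. They are re-established by each update, so the errors do not accumulate. Thus $\tau$ remains $o(1)$ forever.

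In both cases, Proposition 1 covers all times at which $\tau=o(1)$. ∎

**Proof of Theorem 3, case 3.** If $\alpha>1$, case 1 applies. If $\alpha<1$, then $\gamma=\eta\beta=d^{1-\alpha+o(1)}$. The computation above, now with $\varepsilon=0$ and $\tilde r=r$, gives $\Delta\tau_0=0$ and
$$\Delta\tau_t=(\mu+o(1))\,\eta\gamma^{2t}=d^{-\alpha+2t(1-\alpha)+o(1)}\qquad(t\ge1),$$
as long as the earlier steps are $o(1)$. By hypothesis, none of these exponents is zero. So $\tau$ jumps from $o(1)$ to at least $d^c$, and the iterates freeze with all neurons inactive on the training set. The error is $1/2+o(1)$ before the jump by Proposition 1, and after it because the test output is zero with probability $1-o(1)$. ∎
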